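\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Exact ABC using One Simulation per Importance Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran and Kohn (2015) remove the tolerance error of Approximate Bayesian Computation (ABC) by attaching independent signed weights to importance samples. The number of simulations behind each of their weights is unbounded and has infinite mean. We ask what remains possible when this number is bounded. We show that one simulation per weight is enough for convergence in probability to the exact posterior expectation. With $M$ importance samples, the error multiplied by
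\[
\Lambda(M)=\log M\cdot\log\log M\cdot\log\log\log M\cdots
\]
converges to a Cauchy distribution, where the product continues as long as the factors exceed one. The scale of the limit is $\pi$ times the posterior mean absolute deviation, whatever the dimension of the summary statistic and the H\"older exponent of its density. We prove that both the rate and the constant are optimal among all weights that use a bounded number of simulations, even for infinitely smooth models. The best rate for non-negative weights is $1/\log M$, so negative weights are necessary for optimality. Almost sure convergence cannot be guaranteed with weights of either kind.

\vspace{1ex}\noindent{\bf Keywords.} Approximate Bayesian Computation, Cauchy limit, Debiasing, Hilbert kernel, Iterated logarithms, Signed weights
\end{abstract}

\section{Introduction}

Let $\theta\in\Theta$ be a parameter with prior density $p(\theta)$, and let $s\in\mathbb{R}^d$ be a summary statistic with density $p(s|\theta)$ and observed value $s_\obs$. Write $L(\theta):=p(s_\obs|\theta)$ and assume that $Z:=\int L(\theta)p(\theta)\dd\theta$ is positive and finite. The quantity to be computed is the posterior expectation
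\begin{equation}\label{eq:target}
\Pi(\varphi):=\frac1Z\int_\Theta\varphi(\theta)L(\theta)p(\theta)\dd\theta .
\end{equation}
When $p(\cdot|\theta)$ can be simulated but not evaluated, ABC with a uniform kernel replaces $L(\theta)$ by
\begin{equation}\label{eq:abc}
L_\eps(\theta):=\frac{1}{V_d\,\eps^d}\int_{|s-s_\obs|\le\eps}p(s|\theta)\dd s,
\end{equation}
where $V_d$ is the volume of the unit ball. A fixed tolerance $\eps>0$ leaves an error that further sampling does not remove.

\citet{TK} call a method \emph{exact} if its whole error can be made arbitrarily small just by drawing more importance samples. Their estimator has the form
\begin{equation}\label{eq:estimator}
\wh\Pi_M(\varphi):=\frac{\wh I_M(\varphi)}{\wh I_M(1)},\qquad
\wh I_M(\varphi):=\frac1M\sum_{i=1}^M W_i\,\varphi(\theta_i),
\end{equation}
where the pairs $(\theta_i,W_i)$ are independent and have a common distribution that does not depend on $M$. A weight is never revised once it has been computed, and separate runs are pooled by adding their sums. To obtain the weights, they apply the debiasing method of \citet{McL} and \citet{RG} to kernel estimates of $L(\theta)$ with tolerances $\eps_k\to0$ and sample sizes $n_k\to\infty$. Related unbiased density estimators were given by \citet{Ry}. In the design of \citet{TK}, the number of pseudo-datasets used by one weight has infinite mean.

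Any implementation has to cap this number. This raises the question of whether an estimator of the form \eqref{eq:estimator} can be exact when each weight uses at most $m$ pseudo-datasets, and, if it can, how quickly it can converge. Unbiasedness is no longer available, because a density has no unbiased estimator based on a sample of fixed size \citep{Ro,BL}.

The closest earlier work is in nonparametric regression. \citet{DGK} prove that the Nadaraya--Watson estimator with the Hilbert kernel $|x|^{-d}$, which has no bandwidth, is consistent weakly but not strongly. Read as an ABC method, it has the form \eqref{eq:estimator} with $m=1$. \citet{MS} show that its mean squared error is of order $1/\log M$ in every dimension, and \citet{BKS} describe how other powers of $|x|$ fail to be consistent in classification. These results concern particular non-negative kernels. We know of no lower bound that covers signed weights, randomized weights or several simulations per weight, all of which are used by \citet{TK}.

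This article finds the best possible rate, together with its constant, over all such weights. Theorem~\ref{th:upper} gives signed weights that use one simulation each and have a Cauchy limit at the rate $1/\Lambda(M)$. Theorem~\ref{th:lower} shows that no bounded number of simulations improves either the rate or the scale of the limit. Theorem~\ref{th:sign} shows that almost sure convergence cannot be guaranteed. It also shows that the best rate in probability for non-negative weights is $1/\log M$, which the Hilbert kernel attains. The negative weights that debiasing produces as a side effect are therefore necessary for optimality at bounded cost.

\section{Constructing a likelihood estimator using delayed cancellation}\label{sec:construction}

An average of $M$ independent terms is rarely affected by values that have probability much smaller than $1/M$. For heavy-tailed terms it therefore follows a truncated mean, as in the unfavourable fair games of \citet{Fe}. We use this fact to let every tolerance enter the truncated mean at one value of $M$ and leave it at a much larger one.

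The following functions give the right time scale. Put
\[
\Lambda(t):=1\quad(0<t\le e),\qquad \Lambda(t):=\log t\cdot\Lambda(\log t)\quad(t>e),\qquad
A(t):=\int_1^t\frac{\dd v}{v\Lambda(v)} .
\]
Thus $\Lambda(t)$ is the product of those iterated logarithms of $t$ that exceed one. A product of this kind appears in the universal prior of \citet{Ri}. Throughout, $C$ denotes a finite constant that may change from line to line.

\begin{proposition}\label{pr:Lambda}
\begin{enumerate}
\item[(i)] $A(e^t)=A(t)+1$ for $t\ge1$. Hence $A(t)\to\infty$, and $A(t)\le1+\log\log t$ for $t\ge e$.
\item[(ii)] $\Lambda$ is continuous, non-decreasing and piecewise smooth. For $t>e$,
\[
t\Lambda'(t)/\Lambda(t)\le 2/\log t\qquad\text{and}\qquad \log t\le\Lambda(t)\le(\log t)^2 .
\]
Hence $\Lambda(t')/\Lambda(t)\to1$ if $t\to\infty$ and $\log t'/\log t\to1$, and $\Lambda(t)\le Cv^{-1/2}\Lambda(tv)$ for all $t>0$ and $0<v\le1$.
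\item[(iii)] For each fixed $a>0$, $A(t^a)-A(t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{proposition}

For $x\ge1$, define a tolerance and two weight sizes by
\[
\eps(x):=\exp(-x^{3/2}),\qquad h_+(x):=\exp(x^2),\qquad h_-(x):=\exp(e^x),
\]
and note that $h_+\le h_-$. Draw a sign $\sigma\in\{+,-\}$ and a level $x\ge1$ from the joint density
\begin{equation}\label{eq:q}
q(\sigma,x):=\frac{A'(x)}{\kappa\,h_\sigma(x)\,V_d\,\eps(x)^d}.
\end{equation}
The normalising constant $\kappa$ is finite because $\exp(d\,x^{3/2}-x^2)$ is integrable, and it depends only on $d$. Given a single pseudo-dataset $s\sim p(\cdot|\theta)$, set
\begin{equation}\label{eq:Lhat}
\wh L:=\sigma\,\kappa\,h_\sigma(x)\,\one\{|s-s_\obs|\le\eps(x)\}.
\end{equation}
For any bounded function $G$ with $G(0)=0$, \eqref{eq:abc} and \eqref{eq:q} give
\begin{equation}\label{eq:law}
\E\big(G(\wh L)\,\big|\,\theta\big)=\sum_{\sigma}\int_1^\infty
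\frac{G(\sigma\kappa h_\sigma(x))}{\kappa h_\sigma(x)}\,L_{\eps(x)}(\theta)\,\dd A(x).
\end{equation}
In particular, for large $t$,
\begin{equation}\label{eq:window}
\E\big(\wh L\,\one\{|\wh L|\le t\}\,\big|\,\theta\big)
=\int_{\log\log(t/\kappa)}^{\sqrt{\log(t/\kappa)}}L_{\eps(x)}(\theta)\,\dd A(x).
\end{equation}
Levels above this window have not yet entered, and at levels below it the two signs cancel exactly. By Proposition~\ref{pr:Lambda}(i) and (iii), the mass of the window is
\begin{equation}\label{eq:nu}
\nu(t):=A(\sqrt z)-A(\log z)=1+A(\sqrt z)-A(z)\longrightarrow1,\qquad z=\log(t/\kappa).
\end{equation}
So the truncated mean converges to $L(\theta)$ whenever $p(\cdot|\theta)$ is continuous at $s_\obs$. This is so even though $\wh L$ has conditional mean zero given $\theta$ and $x$.

\section{Exact ABC at bounded cost}

We set $\wh\Pi_M(\varphi):=\infty$ when $\wh I_M(1)=0$. Every statement of convergence or stochastic boundedness below thus includes the claim that this event has probability tending to zero. Let $\cC$ be a standard Cauchy random variable, and let
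\[
D(\varphi):=\Pi\big(|\varphi-\Pi(\varphi)|\big)
\]
be the posterior mean absolute deviation. The symbol $\pi$ always denotes the number.

\subsection{Exact ABC with one simulation}

Let $g$ be an importance density that is positive wherever $L(\theta)p(\theta)$ is.

\begin{algorithm}[One-simulation exact ABC]\label{alg}
For $i=1,\dots,M$, independently,
\begin{itemize}
\item Draw $\theta_i\sim g$, one pseudo-dataset $s_i\sim p(\cdot|\theta_i)$, and $(\sigma_i,x_i)\sim q$.
\item Form $\wh L_i$ from \eqref{eq:Lhat} and set $W_i:=\wh L_i\,p(\theta_i)/g(\theta_i)$.
\end{itemize}
Return the estimator $\wh\Pi_M(\varphi)$ in \eqref{eq:estimator}.
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose that there are $\beta>0$ and a function $H$ such that
\begin{equation}\label{eq:holder}
L(\theta)\le H(\theta),\qquad |p(s|\theta)-L(\theta)|\le H(\theta)|s-s_\obs|^\beta\quad\text{for }|s-s_\obs|\le1,
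\end{equation}
and
\begin{equation}\label{eq:moment}
\E_{\theta\sim g}\left[H(\theta)\left(1+\big(1+\varphi(\theta)^2\big)\frac{p(\theta)^2}{g(\theta)^2}\right)\right]<\infty .
\end{equation}
Then Algorithm~\ref{alg} has the following properties as $M\to\infty$.
\begin{enumerate}
\item[(i)] $\wh I_M(1)\to Z$ and $\wh\Pi_M(\varphi)\to\Pi(\varphi)$ in probability.
\item[(ii)] $\Lambda(M)\big(\wh\Pi_M(\varphi)-\Pi(\varphi)\big)\to\pi D(\varphi)\,\cC$ in distribution.
\item[(iii)] $\wh D_M:=\wh\Pi_M\big(|\varphi-\wh\Pi_M(\varphi)|\big)$ converges in probability to $D(\varphi)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm uses neither $\beta$ nor $H$, and the limit in (ii) does not involve $d$, $\beta$, $g$ or $Z$. Part (i) includes a consistent estimate of the marginal likelihood. If $D(\varphi)>0$, parts (ii) and (iii) show that the interval
\[
\wh\Pi_M(\varphi)\pm\frac{\pi\wh D_M}{\Lambda(M)}\cot\frac{\pi\alpha}{2}
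\]
covers $\Pi(\varphi)$ with probability tending to $1-\alpha$.
\end{remark}

\subsection{Optimality}\label{sec:optimality}

A \emph{bounded-cost sampler} consists of an integer $m\ge1$, an importance density $g$ and a real-valued measurable function $w$, none of which depends on $M$. It computes \eqref{eq:estimator} from independent copies of the pair $(\theta,W)$, where
\[
\theta\sim g,\qquad s_1,\dots,s_m\stackrel{\rm iid}{\sim}p(\cdot|\theta),\qquad W=w(\theta,s_1,\dots,s_m,\xi),
\]
and $\xi$ is an independent uniform random variable. We make no assumption about the sign or the moments of $W$. The definition includes samplers that decide sequentially how many of the $m$ simulations to run.

A sampler built for one known model can simply use the weight $L(\theta)p(\theta)/g(\theta)$. A lower bound must therefore require the sampler to work for nearby models as well. In this subsection we fix a \emph{base model} $p(s|\theta)$ that is continuous in $s$ at $s_\obs$ and satisfies
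\begin{equation}\label{eq:bounded}
\sup_\theta\ \sup_{|s-s_\obs|\le1}p(s|\theta)<\infty .
\end{equation}
Let $\cD$ be the space of infinitely differentiable functions on $\mathbb{R}^d$ that vanish for $|s-s_\obs|\ge1$, and write $P_\theta f:=\int f(s)p(s|\theta)\dd s$. Fix $\delta\in(0,1/4)$, which may be arbitrarily small. The neighbourhood $\cN$ consists of the models $P$ with densities
\begin{equation}\label{eq:nbhd}
p_P(s|\theta):=p(s|\theta)\big\{1+c(\theta)\big(f(s)-P_\theta f\big)\big\},
\end{equation}
where $c:\Theta\to[0,1]$ is measurable, $f\in\cD$ and $\sup|f|<\delta$. The prior is held fixed, and $\Pi_P$ denotes the posterior under $P$. Symbols without the subscript $P$ refer to the base model. The models in $\cN$ are as smooth in $s$ as the base model. If the base model satisfies the assumptions of Theorem~\ref{th:upper}, then so do all of them.

\begin{theorem}\label{th:lower}
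Let $\Pi(|\varphi|)<\infty$ and $D(\varphi)>0$. Consider any bounded-cost sampler such that $\Lambda(M)\big(\wh\Pi_M(\psi)-\Pi_P(\psi)\big)$ is stochastically bounded under each $P\in\cN$, for each $\psi$ with $|\psi|\le1+|\varphi|$. Put $e_M:=\Lambda(M)\big(\wh\Pi_M(\varphi)-\Pi(\varphi)\big)$. Then the following hold under the base model.
\begin{enumerate}
\item[(i)] For every real $u$, with any fixed convention for $\cos\infty$,
\[
\liminf_{M\to\infty}\E\cos(ue_M)\le\exp\big(-\pi D(\varphi)|u|\big).
\]
In particular, $e_M$ does not converge to zero in probability.
\item[(ii)] If $e_M$ converges in distribution, then its limit is $a+b\,\cC$ for some real $a$ and some $b\ge\pi D(\varphi)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Algorithm~\ref{alg} attains equality in both parts, with $m=1$ and $a=0$. No uniformity over $\cN$ is assumed, and the conclusion holds at the base model itself. A sampler can thus be asymptotically better than Algorithm~\ref{alg} at one model only if it loses the rate $1/\Lambda(M)$ at arbitrarily close smooth perturbations of that model.
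\end{remark}

The rate has a simple explanation. Weights of size at most $M$ cannot detect a change of the density on a ball of volume $M^{-2}$. A smooth change on this ball moves the likelihood by a power of $1/M$. A sampler with logarithmic error must therefore detect it by the time the sample size is exponential in a power of $M$. In between, its whole truncated mean has to be cancelled and rebuilt on the small ball. This happens once in each unit of $A(M)$, and the fluctuations it causes have size $MA'(M)=1/\Lambda(M)$.

The next result shows that the mode of convergence in Theorem~\ref{th:upper} cannot be strengthened and that its negative weights cannot be avoided.

\begin{theorem}\label{th:sign}
Let $B\subset\Theta$ satisfy $0<\Pi(B)<1$.
\begin{enumerate}
\item[(i)] No bounded-cost sampler has $\wh\Pi_M(\one_B)\to\Pi_P(B)$ almost surely under every $P\in\cN$.
\item[(ii)] No bounded-cost sampler with $w\ge0$ has $(\log M)\big(\wh\Pi_M(\one_B)-\Pi_P(B)\big)\to0$ in probability under every $P\in\cN$.
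\item[(iii)] Replace $\wh L$ in Algorithm~\ref{alg} by the Hilbert kernel $|s-s_\obs|^{-d}\one\{|s-s_\obs|\le1\}$. Under the assumptions of Theorem~\ref{th:upper}, $(\log M)\big(\wh\Pi_M(\varphi)-\Pi(\varphi)\big)$ is then stochastically bounded.
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{A Gaussian example}

We take the first example of \citet{TK}, in which $s\sim N(\theta,1)$, $s_\obs=0$, the prior is flat and $g=N(0,2)$. The posterior is standard normal. Condition \eqref{eq:holder} holds with $\beta=1$ and $H(\theta)=Ce^{-\theta^2/3}$. Since $1/g(\theta)$ is proportional to $e^{\theta^2/4}$, condition \eqref{eq:moment} holds for every $\varphi$ of polynomial growth. For $\varphi(\theta)=\theta^2$ we have $D(\varphi)=4/\sqrt{2\pi e}$, so that
\[
\Lambda(M)\big(\wh\Pi_M(\theta^2)-1\big)\longrightarrow\sqrt{8\pi/e}\;\cC\qquad\text{in distribution.}
\]
Condition \eqref{eq:bounded} also holds. The constant $\sqrt{8\pi/e}\approx3.04$ is therefore optimal in the sense of Theorem~\ref{th:lower}, however many pseudo-datasets a weight is allowed to use, provided that the number is bounded.

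\subsection{Debiasing with a cap}

\citet{TK} draw a level $T$ with $\Prob(T\ge k)=(1-\rho)^k$ and use $n_T$ pseudo-datasets, where
\[
n_k=\big\lceil[\tau(1-\rho)]^{-(k+1)(1+d/4)}\big\rceil,\qquad 0<\rho,\tau<1 .
\]
Since $n_k\ge(1-\rho)^{-k}$, we have $\E(n_T)=\infty$. With the values $\rho=0.4$, $\tau=0.2$ and $d=1$ of their Gaussian example, $n_{13}>10^{16}$, and 1000 draws of $T$ reach this level with probability above $0.7$.

Suppose that $n_k$ is replaced by $\min(n_k,m)$, that the pseudo-datasets are re-used across levels, and that the number of replications per weight is fixed. The result is a bounded-cost sampler. By Theorem~\ref{th:sign}(i), its strong law fails for some model in $\cN$. By Theorem~\ref{th:lower}, its errors cannot be of smaller order than $1/\Lambda(M)$ throughout $\cN$, so the central limit theorem at rate $M^{-1/2}$ fails too. No choice of the kernel, the tolerances or the distribution of $T$ repairs this.

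\section{Discussion}

Exactness in probability needs neither an unbiased likelihood estimate nor more than one simulation per weight. A strong law or a polynomial rate for \eqref{eq:estimator}, valid throughout a smooth neighbourhood, does need an unbounded number of simulations. At bounded cost, the best attainable error is asymptotically $\pi D(\varphi)\,\cC/\Lambda(M)$.

These results describe the limits of a class of methods, and we make no claim about the finite-sample performance of Algorithm~\ref{alg}. The rate is slow, with $\Lambda(10^6)\approx36$ and $\Lambda(10^{12})\approx110$, and so is the convergence in \eqref{eq:nu}. The results also concern the distribution of the error and not its mean square. If the tolerance is tuned to $M$, ordinary ABC attains the rate $M^{-2/(d+4)}$ for twice differentiable models \citep{BVW}. The gap between this rate and $1/\Lambda(M)$ is the price of requiring weights that are both bounded in cost and fixed in advance. In practice, one of these two requirements should be dropped.

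\section*{Appendix: Proofs}

We take $s_\obs=0$. The symbols $O_p$ and $o_p$ denote stochastic orders under the model being considered.

\begin{proof}[Proof of Proposition~\ref{pr:Lambda}]
For $t\ge1$, the derivative of $A(e^t)$ is $1/\Lambda(e^t)=1/(t\Lambda(t))=A'(t)$, and $A(e)=1=A(1)+1$. Together with $A(t)\le\log t$, this gives (i).

The function $\eta(t):=t\Lambda'(t)/\Lambda(t)$ vanishes on $(0,e)$. For $t>e$, outside a discrete set, it satisfies $\eta(t)=(1+\eta(\log t))/\log t$. So $0\le\eta\le1$ on $(e,e^e)$, and by induction $0\le\eta\le2/e<1$ beyond $e^e$. The recursion then gives $\eta(t)\le2/\log t$. Also $1\le\Lambda(t)\le t$ for $t\ge1$, whence $\log t\le\Lambda(t)\le(\log t)^2$ for $t>e$. The last two claims of (ii) follow by integrating $\eta(t)/t$, using $\eta\le1/2$ outside $[e,e^4]$ for the second.

For (iii) it suffices to take $a>1$. Then, for $t>e$,
\[
0\le A(t^a)-A(t)\le\frac{(a-1)\log t}{\Lambda(t)}=\frac{a-1}{\Lambda(\log t)}\longrightarrow0 .\qedhere
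\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For real $y$, define
\[
R_t(y,\theta):=\Lambda(t)\Big\{t\,\E\big(e^{\ii y\wh L/t}-1\,\big|\,\theta\big)-\ii y\,\nu(t)L(\theta)\Big\}.
\]
We first show that
\begin{equation}\label{eq:key}
\lim_{t\to\infty}R_t(y,\theta)=-\pi|y|L(\theta),\qquad |R_t(y,\theta)|\le CH(\theta)(1+y^2)\quad(t\ge t_0),
\end{equation}
where $C$ and $t_0$ do not depend on $y$ or $\theta$. By \eqref{eq:law},
\[
t\,\E\big(e^{\ii y\wh L/t}-1\,\big|\,\theta\big)=\int_1^\infty k_t(x)L_{\eps(x)}(\theta)\,\dd A(x),
\qquad k_t(x):=t\sum_\sigma\frac{e^{\ii\sigma y\kappa h_\sigma(x)/t}-1}{\kappa h_\sigma(x)} .
\]
The linear terms of the two exponentials cancel, so $|k_t(x)|\le\min\{2|y|,\ \kappa y^2h_-(x)/t\}$. Let $x_t:=\log(\frac12\log t)$, so that $h_-(x_t)=\sqrt t$. By \eqref{eq:holder} and $A'\le1$, replacing $L_{\eps(x)}(\theta)$ by $L(\theta)$ changes the integral by at most
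\[
H(\theta)\left\{\frac{\kappa y^2}{\sqrt t}\int_1^\infty e^{-\beta x^{3/2}}\dd x+2|y|\int_{x_t}^\infty e^{-\beta x^{3/2}}\dd x\right\}.
\]
The last integral is $o(e^{-2x_t})=o((\log t)^{-2})$. As $\Lambda(t)\le(\log t)^2$, the replacement changes $R_t$ by $o(1)H(\theta)(1+y^2)$, uniformly in $y$ and $\theta$.

For each sign, substitute $r=\kappa h_\sigma(x)$. Then $\dd A(x)=\alpha_\sigma(r)\,\dd r/r$, with
\[
\alpha_+(r)=\frac1{2x^2\Lambda(x)},\qquad\alpha_-(r)=\frac1{xe^x\Lambda(x)},
\]
and we set $\alpha_\sigma(r)=0$ for $r<\kappa h_\sigma(1)$. We have $\Lambda(h_-(x))=xe^x\Lambda(x)$ and, as $x\to\infty$,
\[
\Lambda(h_+(x))=2x^2\log x\,\Lambda(2\log x)\sim2x^2\Lambda(x).
\]
Hence $\Lambda(r)\alpha_\sigma(r)$ is bounded and tends to one as $r\to\infty$. Moreover, $\nu(t)=\sum_\sigma\sigma\int_0^t\alpha_\sigma(r)\,\dd r/r$. Putting $r=tv$ gives
\[
\Lambda(t)\left\{\int_1^\infty k_t\,\dd A-\ii y\nu(t)\right\}
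=\sum_\sigma\int_0^\infty\frac{e^{\ii\sigma yv}-1-\ii\sigma yv\one\{v\le1\}}{v^2}\,\Lambda(t)\alpha_\sigma(tv)\,\dd v .
\]
By Proposition~\ref{pr:Lambda}(ii), $\Lambda(t)\alpha_\sigma(tv)$ tends to one and is at most $C\max(1,v^{-1/2})$. So the right side is bounded by $C(1+y^2)$, and by dominated convergence it tends to $2\int_0^\infty(\cos yv-1)v^{-2}\dd v=-\pi|y|$. This proves \eqref{eq:key}.

Let $|\psi|\le C(1+|\varphi|)$. Put $y=u\psi(\theta)p(\theta)/g(\theta)$ in \eqref{eq:key} and integrate against $g$. Condition \eqref{eq:moment} justifies dominated convergence, and we obtain
\begin{equation}\label{eq:cf}
\Lambda(t)\Big\{t\,\E\big(e^{\ii uW\psi(\theta)/t}-1\big)-\ii u\,\nu(t)Z\,\Pi(\psi)\Big\}\longrightarrow-\pi|u|Z\,\Pi(|\psi|).
\end{equation}
With $t=M$, \eqref{eq:cf} and \eqref{eq:nu} show that the characteristic function of $\wh I_M(\psi)$ tends to $e^{\ii uZ\Pi(\psi)}$. Thus $\wh I_M(\psi)\to Z\Pi(\psi)$ in probability, which gives (i).

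For (ii), take $\psi=\varphi-\Pi(\varphi)$, so that the term involving $\nu(t)$ vanishes, and take $t=M/\Lambda(M)$. Since $t\Lambda(t)\sim M$, the characteristic function of $\Lambda(M)\wh I_M(\psi)=t^{-1}\sum_iW_i\psi(\theta_i)$ tends to $\exp(-\pi|u|ZD(\varphi))$. Dividing by $\wh I_M(1)$ gives (ii).

For (iii), the argument for (i) gives $\wh\Pi_M(|\varphi-\Pi(\varphi)|)\to D(\varphi)$ in probability. This quantity differs from $\wh D_M$ by at most
\[
\big|\wh\Pi_M(\varphi)-\Pi(\varphi)\big|\;\frac{M^{-1}\sum_i|W_i|}{|\wh I_M(1)|}.
\]
From \eqref{eq:law}, \eqref{eq:moment} and $\alpha_\sigma\le C/\Lambda$, we get $\E\min(|W|,t)\le C(1+A(t))$ for $t\ge1$. Take $t=M^2$. By Markov's inequality, no $|W_i|$ exceeds $M^2$ with probability tending to one, and $M^{-1}\sum_i|W_i|=O_p(1+A(M^2))=o_p(\Lambda(M))$. By (ii), the difference tends to zero in probability.
\end{proof}

The lower bounds make no moment assumption, so we first have to show that the weights have a deterministic normalisation. For real $n>0$, let $N$ be a Poisson variable with mean $n$, independent of the sampler, and put
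\[
S_n(\psi):=\sum_{i=1}^NW_i\psi(\theta_i),\qquad
I_P(\psi):=\frac1Z\int\psi(\theta)p_P(0|\theta)p(\theta)\dd\theta .
\]
Write $[y]_a:=\max\{-a,\min(y,a)\}$, and abbreviate $W\psi(\theta)$ to $W\psi$.

\begin{lemma}\label{le:normaliser}
Let $\ell$ be either $\Lambda$ or $\log$, and let $0<\Pi(B)<1$. Let $\mathcal F$ be a linear space of $\Pi$-integrable functions containing $1$ and $\one_B$. Suppose that a bounded-cost sampler satisfies
\begin{equation}\label{eq:hyp}
\wh\Pi_M(\psi)-\Pi_P(\psi)=O_p\big(1/\ell(M)\big)\qquad\text{for all }P\in\cN,\ \psi\in\mathcal F .
\end{equation}
After replacing $w$ by $-w$ if necessary, there is a positive, continuous and piecewise smooth function $\mu(n)$, defined for large $n$, such that
\begin{equation}\label{eq:slow}
n\mu'(n)/\mu(n)=O\big(1/\ell(n)\big)
\end{equation}
and the following holds with $a_n:=n\mu(n)/\ell(n)$. For each $\psi\in\mathcal F$, and each $P\in\cN$ whose function $c$ vanishes on $B$ or on $B^c$,
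\begin{align}
S_n(\psi)&=n\mu(n)I_P(\psi)+O_p(a_n),\label{eq:sum}\\
\E_P\min\{1,(W\psi)^2/a_n^2\}&=O(1/n),\label{eq:second}\\
\E_P[W\psi]_{a_n}&=\mu(n)\big\{I_P(\psi)+O\big(1/\ell(n)\big)\big\}.\label{eq:first}
\end{align}
The implied constants may depend on $P$ and $\psi$. If \eqref{eq:hyp} holds with $o_p$, then \eqref{eq:slow} holds with $o$.
\end{lemma}

\begin{proof}
Since $\ell(N)/\ell(n)\to1$ in probability, \eqref{eq:hyp} gives
\begin{equation}\label{eq:poisson}
S_n(\psi)/S_n(1)=\Pi_P(\psi)+O_p\big(1/\ell(n)\big).
\end{equation}
Under the base model, $U:=S_n(\one_B)/\Pi(B)$ and $V:=S_n(\one_{B^c})/\Pi(B^c)$ are independent by Poisson thinning, and $U/V=1+O_p(1/\ell(n))$. Let $b_n$ be a median of $V$, and let $0<\eta\le1$. If $U-b_n>\eta|b_n|$ and $V\le b_n$, then $U-V>\eta|b_n|+|V-b_n|\ge\eta|V|$. The same argument applies on the other side of $b_n$. By independence,
\[
\Prob\big(|U-b_n|>\eta|b_n|\big)\le2\,\Prob\big(|U-V|>\eta|V|\big).
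\]
As $\Prob(U\ne0)\to1$, it follows that $b_n\ne0$ for large $n$, and that $U/b_n$ and $V/b_n$ are both $1+O_p(1/\ell(n))$.

If $c$ vanishes on $B$, then $S_n(\one_B)$ has the same distribution under $P$ as under the base model, and $I_P(\one_B)=\Pi(B)$. Applying \eqref{eq:poisson} to $\psi$ and to $\one_B$ gives
\begin{equation}\label{eq:bn}
S_n(\psi)/b_n=I_P(\psi)+O_p\big(1/\ell(n)\big).
\end{equation}
The same holds if $c$ vanishes on $B^c$.

The characteristic function of $(S_n(\psi)-b)/a$ is $e^{\Psi(u)}$, where
\begin{equation}\label{eq:exponent}
\Psi(u)=n\,\E_P\big(e^{\ii uW\psi/a}-1\big)-\ii ub/a .
\end{equation}
The exponent $\Psi$ is continuous and vanishes at zero. Hence a sequence of such variables is tight exactly when the exponents are equicontinuous at zero, and it tends to zero in probability exactly when the exponents tend to zero locally uniformly. Both properties are preserved when the exponents are multiplied by numbers $z_n\in[1,2]$. Under the base model, \eqref{eq:bn} therefore gives $S_{z_nn}(1)=z_nb_n\{1+O_p(1/\ell(n))\}$. We compare this with \eqref{eq:bn} at $z_nn$. As the $z_n$ are arbitrary,
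\[
\sup_{1\le z\le2}\left|\frac{b_{zn}}{zb_n}-1\right|=O\big(1/\ell(n)\big).
\]
If \eqref{eq:hyp} holds with $o_p$, the same steps give $o(1/\ell(n))$ here. In either case $b_n$ eventually has a constant sign, which we may take to be positive. Set $\mu(2^j):=b_{2^j}/2^j$ and interpolate $\log\mu$ linearly in $\log n$. Then \eqref{eq:slow} and its $o$ version hold. Also $b_n=n\mu(n)\{1+O(1/\ell(n))\}$, so \eqref{eq:bn} gives \eqref{eq:sum}.

Finally, take $a=a_n$ and $b=n\mu(n)I_P(\psi)$ in \eqref{eq:exponent}. By \eqref{eq:sum}, there is $\eta>0$ such that $|\Psi(u)|\le1$ for $|u|\le\eta$ and all large $n$. Integrating the real part over $[0,\eta]$ gives \eqref{eq:second}, because $\int_0^\eta(1-\cos uy)\dd u\ge\min(1,y^2)/C$. The imaginary part at $u=\eta$ then gives \eqref{eq:first}, because $|\sin(\eta y)-\eta[y]_1|\le C\min(1,y^2)$.
\end{proof}

For the remaining proofs, fix $\chi\in\cD$ with $\chi(0)=1$ and $0\le\chi(s)<1$ for $s\ne0$. For $0<r\le1$, put $\chi_r(s):=\chi(s/r)$. By \eqref{eq:bounded}, $P_\theta\chi_r\le Cr^d$ for all $\theta$.

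\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $\lambda:=\Pi(\varphi)$ and $D:=D(\varphi)$. Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\varphi-\lambda$, so that $\Pi(\psi_\pm)=D/2$. The set $B:=\{\varphi>\lambda\}$ has $0<\Pi(B)<1$. Apply Lemma~\ref{le:normaliser} with $\ell=\Lambda$ and with $\mathcal F$ spanned by $1$, $\one_B$, $\psi_+$ and $\psi_-$. Put $X:=W(\varphi-\lambda)$.

\medskip\noindent\emph{Step 1: extrapolating outside the neighbourhood.}
As in \citet{BL}, we use the fact that the expectation of a statistic of $m$ observations is a polynomial of degree at most $m$ along lines of distributions. We combine it with the usual Baire category proof of uniform boundedness.

Let $\psi$ be $\psi_+$ or $\psi_-$. For any $f\in\cD$, define
\begin{align*}
J_f&:=\prod_{j=1}^m\big(1+f(s_j)-P_\theta f\big),\\
Q_n(f)&:=\Lambda(n)\left\{\frac{\E\big([W\psi]_{a_n}J_f\big)}{\mu(n)}-\int\psi(\theta)\big(1+f(0)-P_\theta f\big)\,\Pi(\dd\theta)\right\}.
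\end{align*}
If $\sup|f|<\delta$, apply \eqref{eq:first} to the model \eqref{eq:nbhd}, with $c=\one_B$ for $\psi_+$ and $c=\one_{B^c}$ for $\psi_-$. This gives $\limsup_n|Q_n(f)|<\infty$.

With the norms $\|f\|_k:=\max_{|j|\le k}\sup|\partial^jf|$, the space $\cD$ is a Fr\'echet space on which each $Q_n$ is continuous. The closed sets $\{f:|Q_n(f)|\le K\text{ for all }n\ge K\}$, with $K$ a large integer, cover the open set $\{\sup|f|<\delta\}$. By Baire's theorem, one of them contains a set $\{f:\|f-f_0\|_k\le\eta\}$ with $k\ge1$ and $\eta>0$.

For an arbitrary $f\in\cD$ and $n\ge K$, the map $z\mapsto Q_n(f_0+z(f-f_0))$ is a polynomial of degree at most $m$. It is bounded by $K$ for $|z|\le\eta/\|f-f_0\|_k$. Lagrange interpolation bounds its value at $z=1$, and gives
\[
|Q_n(f)|\le C(1+\|f\|_k)^m\qquad\text{for all }f\in\cD,\ n\ge K .
\]
Take $f=-\chi_r$, for which $1+f(0)=0$ and $\|f\|_k\le Cr^{-k}$, and write $J_r$ for $J_{-\chi_r}$. Uniformly in $0<r\le1$ and $n\ge K$, we obtain
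\begin{equation}\label{eq:sees}
\big|\E\big([W\psi]_{a_n}J_r\big)\big|\le C\mu(n)\big\{r^d+r^{-km}/\Lambda(n)\big\}.
\end{equation}
Given $\theta$, the factors of $J_r$ are independent and non-negative. Each has mean one and mean absolute deviation at most $2P_\theta\chi_r$. Therefore $\E|1-J_r|\le Cr^d$, and
\begin{equation}\label{eq:blind}
\big|\E\big([W\psi]_{a_n}(1-J_r)\big)\big|\le Ca_nr^d,\qquad0\le J_r\le1+Cr^d .
\end{equation}

\medskip\noindent\emph{Step 2: the mass that must be replaced.}
Fix $\omega>1$. Define $n'$ by $A(n')=A(n)+\omega$, and take $r=n^{-2/d}$. By \eqref{eq:slow}, $\log\mu$ is a Lipschitz function of $A$, so $\mu(n')/\mu(n)$ is bounded away from zero and infinity. Also $A(\log n')=A(n)+\omega-1$. By Proposition~\ref{pr:Lambda}(iii), $\log n'$ eventually exceeds every fixed power of $n$, and so $r^{-km}/\Lambda(n')\to0$.

Let $\Delta:=[W\psi]_{a_{n'}}-[W\psi]_{a_n}$. By \eqref{eq:first} under the base model,
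\[
\E(\Delta)=\tfrac D2\big(\mu(n')-\mu(n)\big)+o(\mu(n)).
\]
By \eqref{eq:sees} at $n'$, and by \eqref{eq:blind} and \eqref{eq:first} at $n$,
\[
\E(\Delta J_r)=-\tfrac D2\,\mu(n)+o(\mu(n)).
\]
Hence $\E\{\Delta(1-2J_r)\}=\frac D2(\mu(n)+\mu(n'))+o(\mu(n))$. Since $|1-2J_r|\le1+o(1)$, we get $\E|\Delta|\ge(\frac D2-o(1))(\mu(n)+\mu(n'))$. The functions $\psi_+$ and $\psi_-$ are non-zero on disjoint sets, so adding their two bounds gives
\begin{equation}\label{eq:mass}
\E\big|[X]_{a_{n'}}-[X]_{a_n}\big|\ge\big(D-o(1)\big)\big(\mu(n)+\mu(n')\big).
\end{equation}

\medskip\noindent\emph{Step 3: the mass that a small error allows.}
Suppose that (i) fails for some $u$, which we may take to be positive. By \eqref{eq:sum}, $e_N-S_n(\varphi-\lambda)/a_n\to0$ in probability. Since $N$ is independent of the sampler, there is $\gamma\in(0,1)$ such that, for all large $n$,
\[
e^{-\gamma\pi Du}\le\E\cos\big(uS_n(\varphi-\lambda)/a_n\big)\le\exp\big\{-n\,\E\big(1-\cos(uX/a_n)\big)\big\}.
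\]
The last expression is the modulus of the characteristic function. So $\E(1-\cos(uX/a_n))\le\gamma\pi Du/n$. By \eqref{eq:slow} and Proposition~\ref{pr:Lambda}(ii),
\begin{equation}\label{eq:an}
\frac{\dd a_n}{\dd n}=(1+o(1))\frac{a_n}{n}=(1+o(1))\,n\mu(n)A'(n).
\end{equation}
A change of variable now gives
\begin{equation}\label{eq:budget}
\int_{a_n}^{a_{n'}}\E\big(1-\cos(uX/v)\big)\dd v\le(\gamma+o(1))\,\pi Du\int_n^{n'}\mu\,\dd A .
\end{equation}
For all real $x$ and all $a>0$,
\[
\left|\int_0^a\big(1-\cos(ux/v)\big)\dd v-\frac{\pi u}2\min(|x|,a)\right|\le Ca\min(1,x^2/a^2),
\]
where $C$ depends only on $u$. Indeed, for $|x|>a$ both terms are at most $Ca$. For $|x|\le a$, the integral over $(0,\infty)$ equals $\pi u|x|/2$, and the part beyond $a$ is at most $u^2x^2/(2a)$. By \eqref{eq:second}, the left side of \eqref{eq:budget} is therefore
\[
\frac{\pi u}2\,\E\big|[X]_{a_{n'}}-[X]_{a_n}\big|+O\Big(\frac{a_n}n+\frac{a_{n'}}{n'}\Big),
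\]
and the remainder is $o(\mu(n))$.

Choose $\gamma_1\in(\gamma,1)$, and then choose $\omega>1$ with $\gamma_1\omega<1$. Define $\wt\mu$ by $\wt\mu(A(n))=\mu(n)$. Combining \eqref{eq:mass} with \eqref{eq:budget} gives, for all large $x$,
\begin{equation}\label{eq:trapezoid}
\frac{\wt\mu(x)+\wt\mu(x+\omega)}2\le\gamma_1\int_x^{x+\omega}\wt\mu(z)\,\dd z .
\end{equation}

\medskip\noindent\emph{Step 4: no positive continuous function satisfies \eqref{eq:trapezoid}.}
Let
\[
F(x):=\int_x^{x+\omega}(z-x)(x+\omega-z)\,\wt\mu(z)\,\dd z>0 .
\]
Differentiating twice and using \eqref{eq:trapezoid}, we find that for large $x$
\begin{align*}
F''(x)&=\omega\big(\wt\mu(x)+\wt\mu(x+\omega)\big)-2\int_x^{x+\omega}\wt\mu(z)\,\dd z\\
&\le-2(1-\gamma_1\omega)\int_x^{x+\omega}\wt\mu(z)\,\dd z\le-\frac{8(1-\gamma_1\omega)}{\omega^2}\,F(x).
\end{align*}
So $F$ is positive and concave on a half-line, and hence non-decreasing there. Then $F''$ is bounded above by a negative constant, which contradicts $F>0$. This proves (i).

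\medskip\noindent\emph{Step 5: the form of a limit.}
Suppose that $e_M$ converges in distribution. Then $S_n(\varphi-\lambda)/a_n$ has the same limit, which is therefore infinitely divisible and has a characteristic function without zeros. So the exponents $\Psi_n(u):=n\E(e^{\ii uX/a_n}-1)$ converge locally uniformly to the exponent $\Psi_\infty$ of the limit. For fixed $z>0$, we have $\Psi_{zn}(u)=z\Psi_n(ua_n/a_{zn})$, and $a_{zn}/a_n\to z$ by \eqref{eq:an}. Hence $\Psi_\infty(u)=z\Psi_\infty(u/z)$ for all $z>0$. It follows that $\Psi_\infty(u)=\ii au-b|u|$ for some real $a$ and some $b\ge0$. By (i), $\cos(au)e^{-bu}\le e^{-\pi Du}$ for all $u>0$. Letting $u\to0$ gives $b\ge\pi D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}]
For (i), we use two classical results on the partial sums $T_M$ of independent and identically distributed variables $W_i$. If $\E|W_1|=\infty$, then $\limsup_M|W_M|/|T_{M-1}|=\infty$ almost surely \citep{Ke}. If $\E(W_1)=0$, then almost surely $|T_M|\le1$ infinitely often \citep{CF}.

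Suppose that the stated convergence holds. Fix $P\in\cN$, and put $\lambda:=\Pi_P(B)\in(0,1)$ and $\zeta_M:=\wh\Pi_M(\one_B)-\lambda$. Almost surely, for large $M$,
\[
W_M\big(\one_B(\theta_M)-\lambda-\zeta_M\big)=T_{M-1}(\zeta_M-\zeta_{M-1}).
\]
Since $\zeta_M\to0$ and $|\one_B-\lambda|\ge\min(\lambda,1-\lambda)$, we get $W_M/T_{M-1}\to0$ almost surely. The first result then gives $\E_P|W|<\infty$. The weight is not almost surely zero, so $\Prob(|W|>\eta)>0$ for some $\eta>0$. If $\E_P(W)=0$, the second result and the conditional Borel--Cantelli lemma would give $|T_{M-1}|\le1$ and $|W_M|>\eta$ together infinitely often, which is impossible. Hence $\E_P(W)\ne0$, and the strong law gives
\[
\frac{\E_P(W\one_B)}{\E_P(W\one_{B^c})}=\frac{\Pi_P(B)}{\Pi_P(B^c)}\qquad\text{for all }P\in\cN,
\]
with non-zero denominators. Take $c=\one_B$ and $f=-\delta\chi_r/2$, and let $r\to0$. By dominated convergence, the left side tends to its value under the base model, which is $\Pi(B)/\Pi(B^c)$. The right side tends to $(1-\delta/2)\Pi(B)/\Pi(B^c)$. This is a contradiction.

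For (ii), suppose that such a sampler exists. Apply Lemma~\ref{le:normaliser} with $\ell=\log$; no change of sign is needed because $w\ge0$. The $o$ version of \eqref{eq:slow} gives $\mu(n)=(\log n)^{o(1)}$. So $a_n\to\infty$, and the error term $O(\mu(n)/\log n)$ in \eqref{eq:first} tends to zero.

Fix $r$ such that $P_\theta\chi_r\le1/2$ for all $\theta$. Take $c(\theta)=\one_B(\theta)/\{2(1-P_\theta\chi_r)\}$ and $f=-2z\chi_r$, with $|z|<\delta/2$. For this model $I_P(\one_B)=(1-z)\Pi(B)$, and so \eqref{eq:first} gives
\[
\E\left([W\one_B]_{a_n}\prod_{j=1}^m\Big\{1+z\,\frac{P_\theta\chi_r-\chi_r(s_j)}{1-P_\theta\chi_r}\Big\}\right)-\mu(n)(1-z)\Pi(B)\longrightarrow0 .
\]
The left side is a polynomial in $z$ of degree at most $m$. By interpolation, it tends to zero at $z=1$ as well. At $z=1$ the second term vanishes, and the product equals $\prod_j\{(1-\chi_r(s_j))/(1-P_\theta\chi_r)\}$, which is almost surely positive. As $W\ge0$, Fatou's lemma gives $W\one_B=0$ almost surely. This contradicts $\wh\Pi_M(\one_B)\to\Pi(B)>0$.

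For (iii), polar coordinates and \eqref{eq:holder} show that, given $\theta$, the non-zero values of the Hilbert kernel have density $V_d\,v^{-2}\{L(\theta)+O(H(\theta)v^{-\beta/d})\}$ on $v\ge1$. Splitting the integral of the leading term at $v=M$ gives
\[
\Big|M\,\E\big(e^{\ii y\wh L/M}-1\,\big|\,\theta\big)-\ii yV_dL(\theta)\log M\Big|\le CH(\theta)\big(|y|^{1/2}+y^2\big).
\]
Let $\psi$ be $1$ or $\varphi$, put $y=u\psi(\theta)p(\theta)/g(\theta)$, and integrate against $g$. The characteristic function of $\wh I_M(\psi)-V_dZ\Pi(\psi)\log M$ is then $\exp\{O(|u|^{1/2})+o(1)\}$, uniformly for $|u|\le1$. Hence $\wh I_M(\psi)=V_dZ\Pi(\psi)\log M+O_p(1)$, and taking the ratio proves (iii).
\end{proof}

\end{document}
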